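\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\NS}{\mathrm{NS}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}

\title{Diversity, Noise \& Weighted Votes:\\ Stability of Ensembles and Two-Layer Classifiers at Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fluctuations between the members of an ensemble are usually seen as a cost that averaging removes. We show that they also restrict what any weighted combination of the members can compute. Consider $K$ linear learners on Gaussian inputs, and suppose that the field of each one keeps a fixed fraction of its variance when the fields of any three others are known. We prove that every weighted vote of these learners, with arbitrary weights and thresholds, is stable under input noise of strength $1/\mathrm{polylog}\,K$. The bound does not involve the dimension, which may be exponentially smaller than $K$, and it also holds for the sign of a two-layer ReLU network. The number three is optimal: with two others in its place, there are votes that are sensitive to noise of strength $K^{-c/\log\log K}$. Two consequences follow. Two-layer classifiers of any polynomial width with such a first layer can be learned agnostically, to any fixed accuracy, in quasi-polynomial time. Conversely, threshold and ReLU random features need width $\exp(d^{\Omega(1)})$ to classify certain single-index targets better than chance, whatever the loss, the norm of the readout and the amount of data.
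\end{abstract}

\section{Introduction}

Ensembles owe their usefulness to the differences between their members. Learners trained from different seeds or on different features make different mistakes, and their average can do much better than any one of them \cite{KV,Geiger}. Loureiro, Gerbelot, Refinetti, Sicuro and Krzakala \cite{LGRSK} made this picture quantitative for convex learners in high dimension. They showed that the fields of a fixed number $K$ of learners at a test point are jointly Gaussian, and computed their covariance. From it one obtains the probability that two learners disagree, and the test errors of the score average and of the majority vote.

Those two rules treat all members alike. In stacking, in boosting and in a neural network, the combination is itself trained, $K$ is large, and the weights can have any sign and size. Large terms may then cancel, leaving a prediction that hangs on minute details of the input. It is natural to ask whether diversity among the members rules this out. Second moments do not settle the question. They describe the size of the combined score, whereas the prediction changes where the score is small.

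In this manuscript we show that diversity does rule it out, for all choices of weights at once. We also identify the kind of diversity that is needed. It concerns groups of four learners, and the corresponding condition on pairs or triples is not sufficient.

\subsection{Setting}

Let $x\sim\mathcal N(0,I_d)$ and let $w_1,\dots,w_K\in\R^d$ be unit vectors, with $K\ge3$. We call $w_k^\top x$ the field of learner $k$. Any centred Gaussian vector with unit variances can be represented in this way. A \emph{two-layer classifier} is a predictor
\begin{equation}\label{eq:net}
\hat y(x)=\sign f(x),\qquad f(x)=a_0+\sum_{k=1}^K a_k\,\phi(w_k^\top x-b_k),
\end{equation}
where $\phi(u)=\sign(u)$ or $\phi(u)=\max(u,0)$, and $\sign(0)=-1$. For $\phi=\sign$ we speak of a \emph{weighted vote}. The $a_k$ and $b_k$ are arbitrary real numbers.

We say that $(w_k)$ is \emph{$(j,\kappa)$-diverse} if every $w_k$ is at distance at least $\kappa$ from the span of any $j-1$ or fewer of the others. Equivalently, the conditional variance of a field given $j-1$ other fields is at least $\kappa^2$. For $j=2$ this says that the probability of disagreement $\frac1\pi\arccos(w_k^\top w_l)$ stays away from $0$ and $1$. For fixed $j$ and $\kappa<1$, the condition allows $K$ to be exponential in $d$.

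Two jointly Gaussian vectors $x,x'\sim\mathcal N(0,I_d)$ form a \emph{$\delta$-pair} if $\E[x'x^\top]=(1-\delta)I_d$, where $\delta\in[0,1]$. The \emph{noise sensitivity} of $\hat y$ is
\begin{equation}\label{eq:ns}
\NS_\delta(\hat y):=\P[\hat y(x)\ne\hat y(x')]=\frac12\sum_{j\ge1}\big(1-(1-\delta)^j\big)\|\hat y_j\|_2^2,
\end{equation}
where $\hat y_j$ is the component of degree $j$ in the Hermite expansion. It is non-decreasing in $\delta$. A union bound gives $\NS_\delta\le K\sqrt\delta$ for every weighted vote. Without a diversity assumption this has the right order, as $K$ parallel learners with alternating weights show.

\paragraph{Main contributions ---} Our results are the following.
\begin{itemize}
\item For $(4,\kappa)$-diverse learners, every two-layer classifier is stable under noise of strength $1/\mathrm{polylog}\,K$, in place of the $1/K^2$ given by the union bound. We state this first for eq.~\eqref{eq:net} (Theorem~\ref{th:simple}), and then for piecewise polynomial activations (Theorem~\ref{th:general}).
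\item The statement is false for $(3,\kappa)$-diverse learners (Theorem~\ref{th:three}). In particular, a constant rate of pairwise disagreement does not make a vote stable.
\item Two-layer classifiers with a $(4,\kappa)$-diverse first layer are agnostically learnable, to any fixed accuracy, in time $d^{\,\mathrm{polylog}\,K}$ (Corollary~\ref{co:learn}). This covers every first layer of polynomial width after a small random perturbation of constant size.
\item We obtain lower bounds of the form $\exp(d^{\Omega(1)})$ on the width of random feature classifiers. They hold for the classification error itself, with no restriction on the readout (Corollary~\ref{co:lower}).
\end{itemize}

\paragraph{Related works ---}
The role of diversity in ensembles goes back at least to \cite{KV}, and the usual ways of measuring it are compared in \cite{KW}. Our starting point is the Gaussian description of an ensemble in \cite{LGRSK}. Limits on what ensembles of random features can achieve in regression were found in \cite{Dern,Ruben}.

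Weighted majorities of independent bits are noise stable, by results of Benjamini, Kalai and Schramm \cite{BKS} and Peres \cite{Peres}. Votes of halfspaces are harder, because the bits are dependent. Klivans, O'Donnell and Servedio \cite{KOS04} used the union bound to learn them in time $d^{O(K^2)}$ at fixed accuracy. For the intersection of $K$ halfspaces, a bound of Nazarov on the Gaussian surface area improves this to $d^{O(\log K)}$ \cite{KOS08}. That bound relies on convexity, so no cancellation can occur. Kane \cite{Kane11} obtained the sharp estimate for the sign of a polynomial. We are not aware of an earlier polylogarithmic bound for overcomplete networks with arbitrary output weights.

When the real value $f(x)$ is observed, tensor methods learn non-degenerate two-layer ReLU networks in polynomial time \cite{ATV}. They use the linearity of the label in the output weights, which is lost when only a sign is seen. For depth three, learning is hard under cryptographic assumptions even after an inverse-polynomial perturbation of the weights \cite{DSV}. The approximation lower bounds for random features in \cite{YS,GMMM} concern the square loss. The difficulty of passing to the classification error is discussed in \cite{KMS}, which asks for such bounds for arbitrary feature maps. We treat the standard threshold and ReLU features only.

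Several ingredients of our proof are borrowed. Counting zeros along a random circle is the method of \cite{Kane11}. Amplifying a weak anti-concentration estimate by recursion is an idea used for polynomials in \cite{Kane14}. The weak estimate comes from the fourth moment method \cite{Berger}, at a scale modelled on the Kolmogorov--Rogozin inequality \cite{Rogozin}. The main new ingredient is a random local version of this scale, whose density is holomorphic in the input. It allows moments to be computed at typical inputs, even when the unconditional moments are dominated by rare ones.

\section{Voting with an ensemble of diverse learners}

We begin with the main result in the setting of eq.~\eqref{eq:net}.

\begin{theorem}[Simplified version]\label{th:simple}
For every $\kappa\in(0,1]$ there is a constant $C$ with the following property. Let $w_1,\dots,w_K$ be $(4,\kappa)$-diverse, in any dimension. Then, for every two-layer classifier $\hat y$ built on them and every $\varepsilon\in(0,1/2]$,
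\begin{equation}\label{eq:main}
\NS_\delta(\hat y)\le\varepsilon\qquad\text{whenever}\qquad\delta\le\Big(\frac{\varepsilon}{\log K}\Big)^{C\log(1/\varepsilon)}.
\end{equation}
\end{theorem}

At this noise level as many as $K/\mathrm{polylog}\,K$ learners may change their opinion. The theorem says that no choice of weights makes the outcome depend on these changes, except with probability $\varepsilon$. Some power of $\log K$ is necessary: for orthonormal $w_k$, the classifier that compares $\max_k w_k^\top x$ with its median is the standard example of sensitivity at $\delta=1/\log K$.

One might expect pairwise diversity to be enough, since it already makes the high-degree Hermite components of different learners nearly orthogonal. Our second result shows that even triples are not enough.

\begin{theorem}[Four is optimal]\label{th:three}
There are constants $\kappa,c>0$ such that, for every large $K$, some weighted vote of $K$ learners that are $(3,\kappa)$-diverse satisfies
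\[
\NS_\delta(\hat y)\ge c\qquad\text{at}\qquad\delta=K^{-c/\log\log K}.
\]
\end{theorem}

The learners in this example are the words of a linear code. Their many relations of the form $w_1+w_2=w_3+w_4$ make the score intermittent. In the $L^1$ sense it then varies almost as much over exponentially short distances as over distances of order one. The proof is in Appendix~\ref{app:three}.

\section{Applications}

\subsection{Examples of diverse ensembles}\label{sec:examples}

If every $4\times4$ principal submatrix of the Gram matrix is at least $\kappa^2I$, the family is $(4,\kappa)$-diverse. This gives the first two examples below.

\emph{Independently trained learners.} The field covariance found in \cite{LGRSK} is $(q_0-q_1)I_K+q_1\one\one^\top$. For $0\le q_1<q_0$ it is $(4,\kappa)$-diverse for every $K$, with $\kappa^2=1-q_1/q_0$. The fluctuation $q_0-q_1$, which produces the interpolation peak in that work, is therefore also what stabilises every reweighting of the vote.

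\emph{Weakly correlated learners.} If $|w_k^\top w_l|\le\rho<1/3$ for all $k\ne l$, Gershgorin's theorem gives $\kappa^2=1-3\rho$.

\emph{Random or perturbed first layers.} Let $\|v_k\|\le1$ be arbitrary, let $0<\tau\le1$, and let $w_k$ be the normalisation of $\tilde w_k=v_k+\tau g_k/\sqrt d$, with independent $g_k\sim\mathcal N(0,I_d)$. Condition on three other vectors. By Anderson's inequality and $\chi^2$ tail bounds, $\tilde w_k$ has norm at most $3$ and lies at distance at least $\tau/2$ from their span, except with probability $2e^{-cd}$. The family is thus $(4,\tau/6)$-diverse with probability at least $1-2K^4e^{-cd}$. The case $v_k=0$ is the random features model. On this event, Theorem~\ref{th:simple} holds for all $a_k$ and $b_k$, including those fitted after the $w_k$ are drawn.

\subsection{Agnostic learning}

\begin{corollary}\label{co:learn}
Let $\mathcal H$ be the class of all two-layer classifiers on $\R^d$, $d\ge2$, with $K$ units and a $(4,\kappa)$-diverse first layer. Let $\varepsilon\in(0,1/2]$ and $m=\lceil(\log K/\varepsilon)^{C\log(1/\varepsilon)}\rceil$, with $C=C(\kappa)$ large enough.
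\begin{enumerate}
\item Every $\hat y\in\mathcal H$ is within $L^2$ distance $\varepsilon$ of a polynomial of degree $m$.
\item Given samples $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and an arbitrary conditional law of $y\in\{\pm1\}$, one can find in time $d^{O(m)}$ a classifier with expected error at most $\inf_{\hat y\in\mathcal H}\P[\hat y(x)\ne y]+O(\varepsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By eq.~\eqref{eq:ns}, $\sum_{j>m}\|\hat y_j\|_2^2\le4\,\NS_{1/m}(\hat y)$. Theorem~\ref{th:simple}, used with $\varepsilon^2/4$, gives the first claim. The second then follows from the guarantee for $L^1$ polynomial regression \cite{KKMS}, recalled in Sec.~\ref{app:tools}.
\end{proof}

The algorithm does not know the first layer. For $K=\mathrm{poly}(d)$ and fixed $\varepsilon$, its running time is $\exp(\mathrm{polylog}\,d)$. The union bound gives no subexponential running time once $K\ge\sqrt d$.

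\subsection{Binary classification with random features}

Consider the two targets
\[
y=\sign\sin(\omega\,\theta^\top x)\quad(\|\theta\|=1,\ \omega\ge1),\qquad\qquad y=\prod_{i=1}^{\omega}\sign(x_i)\quad(1\le\omega\le d).
\]

\begin{corollary}\label{co:lower}
Let $\varepsilon\in(0,1/2)$. If a two-layer classifier with a $(4,\kappa)$-diverse first layer has error at most $1/2-\varepsilon$ on either target, then
\[
\log K\ge\varepsilon\,\omega^{c/\log(1/\varepsilon)},\qquad c=c(\kappa)>0.
\]
\end{corollary}

\begin{proof}
Let $\delta$ be the threshold in eq.~\eqref{eq:main} for accuracy $\varepsilon/2$. Since $\E[\hat y(x)y(x)]\ge2\varepsilon$, a $\delta$-pair satisfies $\E[\hat y(x')y(x)]\ge\varepsilon$.

Given $x'$, the variable $\theta^\top x$ is Gaussian with variance at least $\delta$. Shifting it by $\pi/\omega$ reverses the first target, and moves its law by at most $2/(\omega\sqrt\delta)$ in total variation. Hence $\varepsilon\le2/(\omega\sqrt\delta)$. The second target has no Hermite component of degree below $\omega$, so for it $\varepsilon\le(1-\delta)^\omega$. In both cases $\omega\le(\log K/\varepsilon)^{C\log(1/\varepsilon)}$ for a suitable $C$.
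\end{proof}

Take $\omega=d$. A vote of $O(d)$ parallel learners computes the first target to any fixed accuracy. By Sec.~\ref{sec:examples}, threshold or ReLU random features need width $\exp(d^{\Omega(1)})$ to bring the error down to $49\%$, even if the readout and the biases are chosen with full knowledge of the target. A score-averaged ensemble of random feature models is itself a random feature model, so the same bound applies to its total width.

\section{The case of general piecewise polynomial activations}

Fix an integer $r\ge0$ and a $(4,\kappa)$-diverse family. Let $\mathcal F$ be the class of functions
\begin{equation}\label{eq:class}
f(x)=\pi_0(x)+\sum_{k=1}^K\pi_k\big(u_k(x)\big)\,\one\{u_k(x)>0\},\qquad u_k(x):=w_k^\top x-b_k,
\end{equation}
where $b_k\in\R$, and where $\pi_0\colon\R^d\to\R$ and $\pi_k\colon\R\to\R$ are polynomials of degree at most $r$. Each unit may thus have its own activation, with one breakpoint.

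\begin{theorem}\label{th:general}
There is $C=C(\kappa,r)$ such that eq.~\eqref{eq:main} holds for $\hat y=\sign f$, for every $f\in\mathcal F$ and every $\varepsilon\in(0,1/2]$.
\end{theorem}

Theorem~\ref{th:simple} is contained in the case $r=1$. The class $\mathcal F$ is invariant under the maps $x\mapsto x^\circ+\lambda x$, $\lambda>0$. For this reason it suffices to prove stability on a set of constant probability. The following statement is proved in Appendix~\ref{app:main}.

\begin{proposition}\label{pr:step}
There are $c_*\in(0,1)$, $C_*$ and $n_*$, depending only on $\kappa$ and $r$, with the following property. Let $n\ge n_*$ be an integer with $K\le2^{n/4}$, and let $(x,x')$ be an $n^{-C_*}$-pair. For every $f\in\mathcal F$ there is a Borel set $G\subset\R^d$ such that
\[
\P[x\in G]\ge c_*,\qquad\P[x\in G,\ \hat y(x)\ne\hat y(x')]\le1/n.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:general}]
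Put $S(\delta):=\sup_{f\in\mathcal F}\NS_\delta(\sign f)$ and $\delta_*:=n^{-C_*}$. Let $(v,v')$ be a $\delta$-pair and let $g$ be an independent standard Gaussian vector. Then
\begin{equation}\label{eq:zoom}
x=\sqrt{1-\delta_*}\,g+\sqrt{\delta_*}\,v,\qquad x'=\sqrt{1-\delta_*}\,g+\sqrt{\delta_*}\,v'
\end{equation}
is a $\delta_*\delta$-pair. Fix $f$. Let $A(g):=\P[x\in G\mid g]$, and let $B(g)$ be the smaller of the two probabilities $\P[\hat y(x)=\pm1\mid g]$. For $\delta=1$ the vectors $x,x'$ are independent given $g$, so Proposition~\ref{pr:step} yields $\E[AB]\le1/n$.

For general $\delta$, the conditional probability that $\hat y(x)\ne\hat y(x')$ is at most $2B$. By the invariance of $\mathcal F$, it is also at most $S(\delta)$. It is therefore at most $2AB+(1-A)S(\delta)$. Taking expectations and iterating,
\[
S(\delta_*\delta)\le\frac2n+(1-c_*)S(\delta),\qquad S(\delta_*^J)\le\frac{2}{c_*n}+(1-c_*)^J.
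\]
It remains to take $J=\lceil c_*^{-1}\log(2/\varepsilon)\rceil$ and $n=\lceil C\log K/\varepsilon\rceil$ with $C$ large.
\end{proof}

We have not optimised the exponent in eq.~\eqref{eq:main}. Its dependence on $\kappa$ is poor, so the result is meant for fixed $\kappa$. We do not know whether $\delta\le(\kappa\varepsilon/\log K)^{C(r)}$ suffices.

\appendix

\section{Proof of the main theorem}\label{app:main}

It remains to prove Proposition~\ref{pr:step}. We attach to each input a scale $\sigma$, which measures the roughness of $f$ near that input. We split $f$ into a polynomial and a rough part, whose terms behave like independent variables up to the fourth moment. The set $G$ will be the set where $|f|$ is at least a constant times the local scale. Fourth moments show that $G$ has constant probability, and second moments show that the sign is stable on it.

\subsection{Notation}

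The constants $c,C>0$ depend only on $\kappa$ and $r$, and may change from line to line. The integer $n$ exceeds such a constant, and $o(1)$ refers to $n\to\infty$, uniformly in $f$, $d$ and $K\le2^{n/4}$. We write $\varphi$ for the standard normal density and $|A|$ for Lebesgue measure. Set
\[
\eta:=n^{-2},\qquad s:=n^{-10r-24},\qquad m:=n^7+r.
\]

Let $z$ be an independent copy of $x$ and let $x_t:=x\cos t+z\sin t$. The law of this path is invariant under shifts of $t$, and $(x,x_t)$ is a $(1-\cos t)$-pair. A polynomial of degree at most $m$ in $x_t$ is a trigonometric polynomial of degree at most $m$ in $t$. Unless it is constant, it takes each value at most $2m$ times per period. Put $\xi_k:=w_k^\top z$, $\bar\xi_k:=1+|\xi_k|$, and
\[
\mathcal Z:=\Big\{\max_k|\xi_k|\le n\Big\},\qquad\mathcal E:=\Big\{\max_{k,t}|w_k^\top x_t|\le n\Big\}\subset\mathcal Z.
\]
The event $\mathcal E$ is shift invariant, and $\P[\mathcal E^c]\le Ke^{-n^2/2}$. On $\mathcal E$, each $t\mapsto w_k^\top x_t$ is $n$-Lipschitz.

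A unit with $|b_k|>n$ never changes side on $\mathcal E$, so there it can be absorbed in $\pi_0$. We shall prove the second bound of Proposition~\ref{pr:step} with $Cn^{-2}$ in place of $1/n$. We may therefore assume that $|b_k|\le n$ and $\pi_k\ne0$ for all $k$.

Write $\psi_k:=\pi_k(u_k)\one\{u_k>0\}$. In this appendix, $a_k:=\max_{|u|\le s}|\pi_k(u)|>0$ denotes the amplitude of unit $k$. By the equivalence of norms on polynomials of degree at most $r$,
\begin{equation}\label{eq:poly}
|\pi_k(u)|\le Ca_k(1+|u|/s)^r,\qquad\max_{[-1,1]}|\pi_k^{(j)}|\le Ca_ks^{-r}\quad(j\ge0).
\end{equation}

\subsection{The smooth part and the rough part}

\begin{lemma}\label{le:smooth}
There is $\Theta\in C^{r+1}(\R)$ such that, with $H:=\one_{(0,\infty)}-\Theta$:
\begin{enumerate}
\item $H$ vanishes outside $[-n^{-3},n^{-3}]$, and $\int u^jH(u)\,du=0$ for $0\le j\le2n-2$;
\item $\|\Theta^{(j)}\|_\infty\le Cn^{5j}$ for $1\le j\le r+1$;
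\item some polynomial $P$ of degree at most $n^7$ satisfies $|\Theta-P|\le2^{-n}$ on $[-2n,2n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=n^{-5}/2$, and let $B$ be the density of a sum of $2n$ independent uniform variables on $[-\lambda,\lambda]$. Its Fourier transform is $\hat B(\omega)=(\sin(\lambda\omega)/\lambda\omega)^{2n}\in[0,1]$. Define $\varrho$ by $\hat\varrho=1-(1-\hat B)^n$, and set $\Theta(u)=\int_{-\infty}^u\varrho$.

The function $\varrho$ is a combination of the first $n$ convolution powers of $B$, so it is supported in $[-n^{-3},n^{-3}]$. Since $\hat\varrho=1+O(\omega^{2n})$ at the origin, $\varrho$ has integral one and vanishing moments of orders $1,\dots,2n-1$. Integration by parts gives the first claim.

Next, $0\le\hat\varrho\le\min(1,n|\lambda\omega|^{-2n})$. In the inversion formula for $\varrho^{(j)}$, $j\le r$, the frequencies $|\omega|>4n^5$ therefore contribute at most $n^C4^{-n}$. The others contribute at most $Cn^{5j+5}$, which gives the second claim.

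For $|\omega|\le4n^5$ and $|u|\le2n$, the Taylor polynomial of $\cos(\omega u)$ of degree $n^7-1$ has error at most $(8e/n)^{n^7}$. So $\varrho$ is within $n^C4^{-n}$ of a polynomial of that degree on $[-2n,2n]$. Integrating gives the third claim.
\end{proof}

Let $h_k:=(\pi_kH)(u_k)$. By eq.~\eqref{eq:poly}, the function $\pi_kH$ is bounded by $n^Ca_k$, and it is $n^Ca_k$-Lipschitz on each side of $0$. Given $\sigma\ge0$, call unit $k$ \emph{light} if $a_k\le\sigma$ and \emph{heavy} otherwise. Set
\[
p_\sigma:=\sum_{k\text{ light}}(\pi_kP)(u_k),\qquad R_\sigma:=\sum_{k\text{ heavy}}\psi_k+\sum_{k\text{ light}}h_k.
\]
Then $p_\sigma$ is a polynomial of degree at most $m$. On $\mathcal E$ we have, for all $t$,
\begin{equation}\label{eq:split}
\big|(f-\pi_0-p_\sigma-R_\sigma)(x_t)\big|\le Kn^C2^{-n}\sigma\le2^{-n/2}\sigma.
\end{equation}

We also record how a field moves in a short time. Let $\tau\le n^{-5}$ and work on $\mathcal Z$. If $|u_k(x_t)|\le\eta$ for some $t\in[0,\tau]$, then $|w_k^\top x|\le2n$, and hence
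\begin{equation}\label{eq:speed}
\Big|\frac{d}{dt}u_k(x_t)-\xi_k\Big|\le\frac14\qquad\text{on }[0,\tau].
\end{equation}
In that case $u_k(x_t)$ varies by at most $\tau\bar\xi_k\le2n^{-4}$ on this interval. Two facts follow.
\begin{itemize}
\item[(F1)] If $|u_k(x)|>\eta$, then $h_k(x_t)=0$ on $[0,\tau]$.
\item[(F2)] If $|u_k(x)|>\tau\bar\xi_k$, then $u_k(x_t)$ has constant sign on $[0,\tau]$. There, $\psi_k(x_t)$ coincides with a trigonometric polynomial of degree at most $r$.
\end{itemize}

\subsection{The local scale}

For $\sigma\ge0$ and $L>0$, define
\[
\mu_k(\sigma):=\frac{a_k^2}{a_k^2+\sigma^2},\qquad\nu(x,\sigma):=\sum_k\mu_k(\sigma)\sech\frac{u_k(x)}{\eta},\qquad\sigma(x,L):=\min\{\sigma\ge0:\nu(x,\sigma)\le L\}.
\]
Thus $\nu$ counts the units whose breakpoint is near $x$, discounting the light ones. Heavy units have $\mu_k\ge1/2$, and light units have $\mu_k\le a_k^2/\sigma^2\le2\mu_k$. Since $\log\sech$ is $1$-Lipschitz,
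\begin{equation}\label{eq:mono}
\max_k|w_k^\top(y-x)|\le M\eta\quad\Longrightarrow\quad\sigma(y,e^ML)\le\sigma(x,L).
\end{equation}

Fix $\Lambda\ge1$. Let $L$ be exponential with mean $\Lambda$ and independent of $(x,z)$. From now on $\sigma:=\sigma(x,L)$ and $\mu_k:=\mu_k(\sigma)$ are random, and independent of $z$. The next lemma says that breakpoints, counted with the masses $\mu_k$, have density of order $\Lambda/\eta$ near $x$ and do not cluster.

\begin{lemma}\label{le:density}
There are non-negative numbers $\alpha_k,\alpha_{kl}$ with $\sum_k\alpha_k+\sum_{k\ne l}\alpha_{kl}\le C$ such that, for all Borel sets $A,A'\subset[-\eta,\eta]$ and all $k\ne l$,
\[
\E[\mu_k;\,u_k(x)\in A]\le\alpha_k\frac{\Lambda|A|}{\eta},\qquad\E[\mu_k\mu_l;\,u_k(x)\in A,\ u_l(x)\in A']\le\alpha_{kl}\frac{\Lambda^2|A||A'|}{\eta^2}.
\]
If $\P[\nu(x,0)\ge\Lambda]\ge1/2$, there are also $\alpha'_k\ge0$ with $\sum_k\alpha'_k\ge c$ such that $\E[\mu_k;\,u_k(x)\in A]\ge\alpha'_k\Lambda|A|/\eta$.
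\end{lemma}

\begin{proof}
For a deterministic level $\ell>0$, put $\rho_k(u,\ell):=\varphi(b_k+u)\,\E[\mu_k(\sigma(x,\ell))\mid u_k(x)=u]$. This is non-decreasing in $\ell$. By the definition of the scale,
\begin{equation}\label{eq:norm}
\sum_k\int\sech(u/\eta)\,\rho_k(u,\ell)\,du=\E\min\big(\ell,\nu(x,0)\big)\le\ell.
\end{equation}
We compare different values of $u$ by translating $x$ along $w_k$. Since $|b_k|\le n$ and $n\eta\to0$, eq.~\eqref{eq:mono} gives, for each fixed $M$ and large $n$,
\begin{equation}\label{eq:harnack}
\rho_k(u,\ell)\le2\rho_k(u',e^{2M}\ell)\qquad\text{for }|u|,|u'|\le M\eta.
\end{equation}
Take $M=1$, average over $u'$ and use eq.~\eqref{eq:norm}. This gives
\begin{equation}\label{eq:sup}
\sum_k\sup_{|u|\le\eta}\rho_k(u,\ell)\le C\ell/\eta.
\end{equation}
Averaging over $\ell=L$ proves the first bound.

For the second bound, let $\rho_{kl}(u,u',\ell)$ be the density of $(u_k(x),u_l(x))$ at $(u,u')$, multiplied by the conditional mean of $\mu_k\mu_l$ at level $\ell$. Two points of $[-\eta,\eta]^2$ correspond to points of $\mathrm{span}(w_k,w_l)$ of norm at most $4n/\kappa$, at distance at most $4\eta/\kappa$. Hence, on this square, $\sup\rho_{kl}(\cdot,\ell)\le2\inf\rho_{kl}(\cdot,e^{4/\kappa}\ell)$. Moreover,
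\[
\sum_{k\ne l}\iint\sech(u/\eta)\sech(u'/\eta)\,\rho_{kl}(u,u',\ell)\,du\,du'\le\E\,\nu\big(x,\sigma(x,\ell)\big)^2\le\ell^2.
\]
So $\sum_{k\ne l}\sup\rho_{kl}(\cdot,\ell)\le C\ell^2/\eta^2$, and we average over $\ell=L$ again.

For the lower bound we must show that distant units contribute little to eq.~\eqref{eq:norm}. Let $u_k(x)=u$ and $y=x-uw_k$. Diversity gives $|w_j^\top w_k|\le1-\kappa^2/2$ for $j\ne k$. Unit $k$ contributes at most $1\le\Lambda$ to $\nu$. Therefore
\[
\nu\big(y,\sigma(x,\Lambda)\big)\le\ell_u:=2\Lambda e^{(1-\kappa^2/2)|u|/\eta},\qquad\text{so that}\qquad\rho_k(u,\Lambda)\le e^{n|u|}\rho_k(0,\ell_u).
\]
By eq.~\eqref{eq:sup} and $n\eta\le\kappa^2/4$, we obtain $\sum_k\rho_k(u,\Lambda)\le C\Lambda\eta^{-1}e^{(1-\kappa^2/4)|u|/\eta}$. For a large constant $M=M(\kappa)\ge1$, the region $|u|>M\eta$ thus contributes at most $\Lambda/4$ to eq.~\eqref{eq:norm} at $\ell=\Lambda$. By hypothesis the total is at least $\Lambda/2$. Using eq.~\eqref{eq:harnack},
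\[
\frac\Lambda4\le4M\eta\sum_k\inf_{|u'|\le\eta}\rho_k(u',e^{2M}\Lambda).
\]
The event $L\ge e^{2M}\Lambda$ has constant probability, which completes the proof.
\end{proof}

The reason for making $L$ random is the following. Given $x$, the variable $\sigma$ has an atom at $0$, and on $(0,\infty)$ it has the density
\[
\Psi(x,\sigma)=-\Lambda^{-1}\partial_\sigma\nu(x,\sigma)\,e^{-\nu(x,\sigma)/\Lambda}.
\]
For real $a$ and complex $|\zeta|\le1$, the addition formula for $\cosh$ gives $|\sech(a+\zeta)|\le6\sech a$ and $\operatorname{Re}\sech(a+\zeta)\ge\frac16\sech a$. All the derivatives $\mu_k'(\sigma)$ have the same sign. So $\Psi$ extends holomorphically in $x$, and for $y\in\mathbb C^d$ with $\max_k|w_k^\top y|\le\eta$,
\begin{equation}\label{eq:env}
|\Psi(x+y,\sigma)|\le\Psi^*(x,\sigma):=\frac{6|\partial_\sigma\nu(x,\sigma)|}{\Lambda}e^{-\nu(x,\sigma)/(6\Lambda)},\qquad\int_0^\infty\Psi^*(x,\sigma)\,d\sigma\le36.
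\end{equation}

\begin{lemma}\label{le:orth}
Fix $k$ and $t\in[0,1]$. Let $\Gamma$, with $|\Gamma|\le1$, be a function of $z$, of $\sigma$, and of $u_j(x)$ for at most three indices $j\ne k$. Then
\[
\big|\E\big[\Gamma\,\sigma^{-1}h_k(x_t);\ k\text{ light}\big]\big|\le n^C4^{-n}.
\]
\end{lemma}

\begin{proof}
By diversity there is a unit vector $v$, orthogonal to those $w_j$, with $v^\top w_k\ge\kappa$. Write $x=x^\perp+\zeta v$, and fix $x^\perp$, $z$ and a value $\sigma\ge a_k$. Then $\Gamma$ does not depend on $\zeta$.

As a function of $\zeta$, $h_k(x_t)$ is $\pi_kH$ composed with an affine map of slope at least $\kappa/2$. It is therefore supported in an interval $|\zeta-\zeta_0|\le\eta/4$, where $\zeta_0$ does not depend on $\sigma$. By Lemma~\ref{le:smooth}, it is orthogonal to all polynomials of degree at most $n$.

The function $\zeta\mapsto\varphi(\zeta)\Psi(x^\perp+\zeta v,\sigma)$ is holomorphic on the disc $|\zeta-\zeta_0|\le\eta$. There it is bounded by $\Psi^*:=\Psi^*(x^\perp+\zeta_0v,\sigma)$. By Cauchy's estimates, on the support of $h_k$ it differs from its Taylor polynomial of degree $n$ by at most $4^{-n}\Psi^*$. Hence
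\[
\Big|\int\sigma^{-1}h_k(x_t)\,\varphi(\zeta)\,\Psi(x^\perp+\zeta v,\sigma)\,d\zeta\Big|\le n^C4^{-n}\Psi^*.
\]
Integrate over $\sigma$ using eq.~\eqref{eq:env}, and then over $x^\perp$ and $z$.
\end{proof}

Since $K^4\le2^n$, a sum of at most $K^4$ such terms is at most $n^C2^{-n}$.

\subsection{The score exceeds the local scale with constant probability}

\begin{lemma}\label{le:lower}
There are constants $\gamma,c_1,c_*>0$ and $C_1\ge1$ such that, with $\Lambda_0:=\gamma\eta/s$, the set
\[
G:=\{x:\ |f(x)|\ge c_1\sigma(x,C_1\Lambda_0)\}
\]
has probability at least $c_*$.
\end{lemma}

\begin{proof}
The constant $\gamma\in(0,1)$ is chosen in Step 3, and the constants that appear before that choice do not depend on it. If $\P[\nu(x,0)\ge\Lambda_0]<1/2$, then $\sigma(x,C_1\Lambda_0)=0$ with probability at least $1/2$, and we are done. Otherwise, all of Lemma~\ref{le:density} applies with $\Lambda=\Lambda_0$.

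Let $T$ be the shift $t\mapsto t+s$, and define the difference operator
\[
D:=\prod_{j=-r}^r(T-e^{ijs}).
\]
It has order $2r+1$, bounded real coefficients and leading coefficient one. It annihilates trigonometric polynomials of degree at most $r$. For a function $g$ on $\R^d$, we write $Dg(t)$ for $D$ applied to $t\mapsto g(x_t)$. The values $Dg(0)$ and $Dg(s)$ involve only the times $0,s,\dots,\tau$, where $\tau:=(2r+2)s$. On $\mathcal Z$ set
\[
X_k:=\frac{Dh_k(s)-Dh_k(0)}{\sigma},\quad X_k^0:=\frac{Dh_k(0)}{\sigma}\quad(k\text{ light}),\qquad J_k:=\one\{|u_k(x)|\le\tau\bar\xi_k\}\quad(k\text{ heavy}),
\]
and let these variables be zero in all other cases. Let $X$, $X^0$ and $J$ be their sums over $k$.

\emph{Step 1: upper bounds on moments.} We have $h_k=\psi_k-(\pi_k\Theta)(u_k)$. Work on $\mathcal Z$, and evaluate $D$ at $0$ or at $s$. By (F2), $D\psi_k$ vanishes unless $|u_k(x)|\le\tau\bar\xi_k$. In that case it is at most $Ca_k\bar\xi_k^r$, by eq.~\eqref{eq:poly}. When $|u_k(x)|\le\eta$, subtract from $\pi_k\Theta$ its Taylor polynomial of degree $r$ at $u_k(x)$, which $D$ annihilates. Eqs.~\eqref{eq:poly} and \eqref{eq:speed} and Lemma~\ref{le:smooth} then give
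\begin{equation}\label{eq:taylor}
\big|D[(\pi_k\Theta)(u_k)]\big|\le C(s\bar\xi_k)^{r+1}a_ks^{-r}n^{5r+5}.
\end{equation}
Together with (F1), this shows that
\[
|Dh_k|\le Ca_k\bar\xi_k^{r+1}\chi_k,\qquad\chi_k:=\one\{|u_k(x)|\le\tau\bar\xi_k\}+sn^{5r+5}\one\{|u_k(x)|\le\eta\}\le2.
\]
So $X_k^2$, $X_k^4$, $(X_k^0)^2$ and $J_k$ are all at most $CY_k$, where $Y_k:=\mu_k\bar\xi_k^{4r+4}\chi_k^2\one_{\mathcal Z}$. As a function of $u_k(x)$, $\chi_k^2$ has integral at most $Cs\bar\xi_k$. We apply Lemma~\ref{le:density} given $z$, recall that $s\Lambda_0/\eta=\gamma$, and then average over $z$. This gives
\[
\sum_k\E Y_k\le C\gamma,\qquad\sum_{k\ne l}\E Y_kY_l\le C\gamma^2.
\]
Now expand the powers of $X$ and $X^0$. By Lemma~\ref{le:orth}, the terms in which the index of some light unit appears exactly once sum to $o(1)$. Also $J_kX_k=0$. For large $n$ we obtain
\begin{equation}\label{eq:moments}
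\E X^2=\sum_k\E X_k^2+o(1),\qquad\E X^4+\E(X^0)^2\le C\gamma,\qquad\E[JX^2]+\E[J(J-1)]\le C\gamma^2.
\end{equation}

\emph{Step 2: a lower bound.} Let $c_0:=32^{-r}/2$ and $A_k:=\{u\in(0,s/2]:|\pi_k(u)|\ge c_0a_k\}$. By the Remez inequality, $|A_k|\ge s/4$. Consider the event
\[
\mathcal A_k:=\mathcal Z\cap\{1\le\xi_k\le2\}\cap\{u_k(x_\tau)\in A_k\}.
\]
On it, eq.~\eqref{eq:speed} shows that $u_k(x_t)<0$ for $0\le t\le\tau-s$. Hence $|u_k(x)|\le\tau\bar\xi_k$, and
\begin{equation}\label{eq:jump}
D\psi_k(0)=0,\qquad|D\psi_k(s)|\ge c_0a_k.
\end{equation}
The conditions on $z$ have probability at least $1/10$. Given such a $z$, the last condition says that $u_k(x)$ lies in a subset of $[-\eta,\eta]$ of measure at least $s/4$. Lemma~\ref{le:density} therefore gives $\sum_k\E[\mu_k;\mathcal A_k]\ge c\gamma$.

If $k$ is light, eqs.~\eqref{eq:taylor} and \eqref{eq:jump} give $X_k^2\ge c_0^2\mu_k/4$ on $\mathcal A_k$. Let $J^+\le J$ be the number of heavy $k$ for which $\mathcal A_k$ occurs. We have shown that $\E J^++\E X^2\ge2c_2\gamma$ for some constant $c_2>0$.

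\emph{Step 3: the rough part moves.} Suppose first that $\E J^+\ge c_2\gamma$. Pointwise,
\[
\one\{J^+=J=1,\ |X|\le c_0/2\}\ge J^+-J(J-1)-4c_0^{-2}JX^2.
\]
So the event on the left has probability at least $c_2\gamma-C\gamma^2$.

Suppose instead that $\E X^2\ge c_2\gamma$. Then $\E[X^2;J=0]\ge c_2\gamma-C\gamma^2$. We now fix $\gamma$ so small that, in both cases, $c_2\gamma-C\gamma^2\ge c_2\gamma/2$. In the second case, the Paley--Zygmund inequality and eq.~\eqref{eq:moments} give $\P[J=0,\ |X|\ge c]\ge c$.

By (F2), heavy units with $J_k=0$ are annihilated by $D$. Using eq.~\eqref{eq:jump}, we conclude in both cases that, with probability at least $c$,
\begin{equation}\label{eq:rough}
|DR_\sigma(s)-DR_\sigma(0)|\ge c\sigma,\qquad DR_\sigma(0)=\sigma X^0.
\end{equation}
Moreover, $|X^0|\le\sqrt n$ with probability $1-o(1)$.

\emph{Step 4: the polynomial part cannot compensate.} For a deterministic $\sigma$, let
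\[
B_\sigma:=\{t\in[0,2\pi):\ |Dp_\sigma(t+s)-Dp_\sigma(t)|>|Dp_\sigma(t)|/n\}.
\]
If $Dp_\sigma$ vanishes identically, as it does for $\sigma=0$, this set is empty. Otherwise $Dp_\sigma(t)$ is a constant times $e^{-imt}\prod_j(e^{it}-\zeta_j)$, with at most $2m$ factors. If $|e^{it}-\zeta_j|\ge\sqrt s$ for all $j$, then
\[
|Dp_\sigma(t+s)/Dp_\sigma(t)-1|\le Cm\sqrt s\le1/n.
\]
Hence $|B_\sigma|\le Cm\sqrt s\le Cn^{-5}$. We return to the random scale. On $\mathcal E$, no field moves by more than $\eta$ in time $n^{-3}$. Shift invariance and eq.~\eqref{eq:env} thus give
\[
\P[\mathcal E,\ 0\in B_\sigma]=n^3\int_0^{n^{-3}}\E\Big[\one_{\mathcal E}\int_0^\infty\Psi(x_t,\sigma)\one\{t\in B_\sigma\}\,d\sigma\Big]dt\le Cn^{-2}.
\]

\emph{Step 5: conclusion.} Choose $C_1$ large. With probability at least $c$, eq.~\eqref{eq:rough} holds together with $\mathcal E$, $|X^0|\le\sqrt n$, $0\notin B_\sigma$ and $eL\le C_1\Lambda_0$. On this event, eq.~\eqref{eq:split} gives
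\[
|Dp_\sigma(s)-Dp_\sigma(0)|\le\frac{|Dp_\sigma(0)|}{n}\le\frac{|Df(0)|+2\sqrt n\,\sigma}{n}.
\]
Comparing with eqs.~\eqref{eq:split} and \eqref{eq:rough}, we find $|Df(s)|+2|Df(0)|\ge(c-o(1))\sigma$. So $|f(x_t)|\ge c_1\sigma$ for some $t\in\{0,s,\dots,\tau\}$. By eq.~\eqref{eq:mono}, $\sigma(x_t,C_1\Lambda_0)\le\sigma$, and hence $x_t\in G$. There are $2r+3$ such times, and each $x_t$ is standard Gaussian. Therefore $\P[x\in G]\ge c/(2r+3)$.
\end{proof}

\subsection{The sign is stable where the score exceeds the local scale}

\begin{lemma}\label{le:upper}
There is $C_2$ such that $\P[x\in G,\ \hat y(x)\ne\hat y(x_{t_*})]\le Cn^{-2}$ for all $0<t_*\le n^{-C_2}$.
\end{lemma}

\begin{proof}
Put $M:=n^9$, $t_i:=it_*$ and $\tau:=Mt_*$. Let $N$ be the number of $i\in\{0,\dots,M-1\}$ such that $x_{t_i}\in G$ and $\hat y(x_{t_i})\ne\hat y(x_{t_{i+1}})$. By shift invariance, the probability in the statement equals $\E N/M$.

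We now use the random scale with $\Lambda=n^2\Lambda_0$. Except with probability $Cn^{-2}$, the event $\mathcal E$ holds and $L\ge eC_1\Lambda_0$. Then eq.~\eqref{eq:mono} gives $\sigma\le\sigma(x_{t_i},C_1\Lambda_0)$ for every $i\le M$, so that
\begin{equation}\label{eq:inG}
x_{t_i}\in G\quad\Longrightarrow\quad|f(x_{t_i})|\ge c_1\sigma.
\end{equation}

In the next two estimates, $C$ does not depend on $C_2$. By Lemma~\ref{le:density}, the probability that some heavy unit has $|u_k(x)|\le2n\tau$ is at most $n^C\tau$. On $\mathcal Z$, (F1) and (F2) give, for $t\le\tau$,
\[
|h_k(x_t)-h_k(x)|\le n^Ca_k\big(\one\{|u_k(x)|\le2n\tau\}+\tau\one\{|u_k(x)|\le\eta\}\big).
\]
We use Lemma~\ref{le:density} for the diagonal terms and Lemma~\ref{le:orth} for the others, and obtain
\[
\E\Big[\Big(\sum_{k\text{ light}}\frac{h_k(x_t)-h_k(x)}{\sigma}\Big)^2;\ \mathcal Z\Big]\le n^C(\tau+2^{-n}).
\]
Take $C_2$ large, and apply Chebyshev's inequality at the times $t_1,\dots,t_M$. Combine the result with (F2) and eq.~\eqref{eq:split}. Except with probability $Cn^{-2}$, there is then a real trigonometric polynomial $\Phi$ of degree at most $m$ such that
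\[
|f(x_{t_i})-\Phi(t_i)|\le c_1\sigma/3\qquad\text{for }0\le i\le M.
\]

Suppose that this holds together with eq.~\eqref{eq:inG}. If $\sigma>0$, then $\Phi$ crosses one of the two levels $\pm c_1\sigma/2$ inside each step counted by $N$. If $\sigma=0$, each counted step contains a zero of $\Phi\not\equiv0$ in its closure, and a zero belongs to at most two steps. In both cases $N\le4m$. Thus $\E N/M\le4m/M+Cn^{-2}\le Cn^{-2}$.
\end{proof}

If $1-\cos t_*=n^{-C_*}$ with $0<t_*\le\pi/2$, then $t_*\le2n^{-C_*/2}$. For $C_*$ large, Lemmas~\ref{le:lower} and \ref{le:upper} therefore prove Proposition~\ref{pr:step}. \qed

\section{Proof of the optimality of four}\label{app:three}

We prove Theorem~\ref{th:three}. In this appendix $c$ and $C$ are absolute constants, and $N$ is a large integer.

\subsection{An ensemble built from a code}

For $\alpha$ uniform on $[0,2\pi]$, let $m_p:=\E|2\cos\alpha|^p$. Strict Jensen's inequality gives $\rho:=m_{1/2}/\sqrt{m_1}<1$. By the Gilbert--Varshamov bound, for some fixed $\kappa>0$ there is a subgroup $\mathcal C$ of $\{\pm1\}^N$ with index $B\le\rho^{-N/2}$ and minimum Hamming distance at least $\kappa N$. For $s\in\mathcal C$ set
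\[
w_s:=\tfrac1{\sqrt2}\big(s/\sqrt N,\,1\big)\in\R^{N+1}.
\]

This family is $(3,\kappa)$-diverse. Indeed, three of the unit vectors $s/\sqrt N$ form a triangle with sides at least $2\sqrt\kappa$ and circumradius at most $1$. Its altitudes are therefore at least $2\kappa$. So there is an affine function $y\mapsto v^\top y+v_0$, with $\|v\|=1$ and $|v_0|\le1$, that vanishes at two vertices and is at least $2\kappa$ at the third. Testing the three vectors $w_s$ against $(v,v_0)$ gives the claim.

Let $\vartheta$ be uniform on the torus $[0,2\pi)^N$, and put
\[
Z(\vartheta):=\sum_{s\in\mathcal C}e^{is^\top\vartheta},\qquad\bar Z:=\E|Z|\ge1.
\]
The same sum over the whole cube equals $\prod_j2\cos\vartheta_j$. It is the sum of $B$ coset sums, each distributed as $Z$, so $\bar Z\ge m_1^N/B$. Conversely, the indicator of $\mathcal C$ is an average of $B$ characters. Hence $Z$ is an average of $B$ products of factors $2\cos\vartheta_j$ or $2i\sin\vartheta_j$, and $\E|Z|^{1/2}\le B^{1/2}m_{1/2}^N$. Markov's inequality now gives
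\begin{equation}\label{eq:rare}
\P[|Z|>\bar Z/2]\le\sqrt2\,B\rho^N\le\frac1{4T},\qquad T:=\lfloor\rho^{-N/4}\rfloor.
\end{equation}

\subsection{Increments that do not decay}

Let $b$ be uniform on $[-N,N]$ and independent of $\vartheta$. Consider the random complex score
\[
f(x,y):=\sum_{s\in\mathcal C}e^{is^\top\vartheta}\,\one\{s^\top x/\sqrt N+y>b\},\qquad(x,y)\in\R^N\times\R.
\]
Let $\Delta(\delta):=\E|f(x,y)-f(x',y')|$, where the mean is over $\vartheta$, $b$ and a $\delta$-pair.

\begin{lemma}\label{le:flat}
With $\delta_0:=T^{-2}N^{-3}$, we have $\Delta(1)\le CN\bar Z$ and $\Delta(\delta_0)\ge cN^{-5/2}\bar Z$.
\end{lemma}

\begin{proof}
Let $\psi$ be the convolution of $\one_{[0,4^N]}$ with the uniform density on $[0,4^{-N}]$. Replacing the step function by $\psi$ changes each term of $f$ with probability at most $C4^{-N}$. It thus changes $\E|f|$ by at most $C2^{-N}$. We have $|\hat\psi(\omega)|\le\min(4^N,2/|\omega|,4^{N+1}/\omega^2)$, so $\|\hat\psi\|_1\le CN$. By Fourier inversion, the modified score is
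\[
\frac1{2\pi}\int\hat\psi(\omega)\,e^{i\omega(y-b)}Z(\vartheta+\omega x/\sqrt N)\,d\omega.
\]
The argument of $Z$ is uniform on the torus for each $\omega$. This proves the upper bound.

For the lower bound, take a $\delta_0$-pair $(x,y),(x',y')$. Obtain $y''$ from $y'$ by a fresh perturbation of strength $\delta_0$. Then $(x',y'),(x,y'')$ is again a $\delta_0$-pair, so
\[
\E|f(x,y)-f(x,y'')|\le2\Delta(\delta_0).
\]
With probability at least $c$, we have $|y|\le1$ and $\sqrt{\delta_0}\le|y-y''|\le2\sqrt{\delta_0}$. Suppose also that $\|x\|\le N/2$. Then $f(x,y)-f(x,y'')$, as a function of $b\in\R$, is supported in $[-N,N]$. For $0<\omega\le\delta_0^{-1/2}$, its integral against $e^{i\omega b}$ has modulus
\[
\frac{2\sin(\omega|y-y''|/2)}{\omega}\,\big|Z(\vartheta+\omega x/\sqrt N)\big|\ge\frac{\sqrt{\delta_0}}2\big|Z(\vartheta+\omega x/\sqrt N)\big|.
\]
Take $\omega=jN^{3/2}$ for $1\le j\le T$, and write $Z_j:=Z(\vartheta+jNx)$. We obtain
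\begin{equation}\label{eq:max}
\Delta(\delta_0)\ge\frac{c\sqrt{\delta_0}}N\,\E\Big[\max_{j\le T}|Z_j|;\ \|x\|\le N/2\Big].
\end{equation}

Each $\vartheta+jNx$ is uniform on the torus and independent of $x$. For $j\ne l$, the difference of two of them is a wrapped Gaussian with variance at least $N^2$ per coordinate. Their joint density with respect to the uniform law is therefore at most $2$. Put $p(t):=\P[|Z|>t]$. For $t\ge\bar Z/2$, Bonferroni's inequality and eq.~\eqref{eq:rare} give
\[
\P\Big[\max_j|Z_j|>t,\ \|x\|\le N/2\Big]\ge\frac{Tp(t)}2-T^2p(t)^2\ge\frac{Tp(t)}4.
\]
Since $\int_{\bar Z/2}^\infty p(t)\,dt\ge\bar Z/2$, the expectation in eq.~\eqref{eq:max} is at least $T\bar Z/8$.
\end{proof}

\subsection{From the score to the vote}

Let $J:=\lceil4\log_2N\rceil$ and $\delta:=\delta_0^{1/J}\le e^{-cN/\log N}$. By Lemma~\ref{le:flat}, $\Delta(\delta^J)>2^{-J}\Delta(1)$. So some $j\in\{0,\dots,J-1\}$ satisfies $\Delta(\delta^{j+1})\ge\Delta(\delta^j)/2$. Take the largest such $j$, so that also $\Delta(\delta^{j+1})\ge\Delta(\delta_0)$.

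We zoom in as in eq.~\eqref{eq:zoom}. With an independent standard Gaussian vector $g$ and an independent uniform phase $\alpha$, set
\[
\tilde f(v):=\operatorname{Re}\Big[e^{i\alpha}f\big(\sqrt{1-\delta^j}\,g+\sqrt{\delta^j}\,v\big)\Big].
\]
This is the score of a random weighted vote with the same directions $w_s$. Let $(v,v')$ be a $\delta$-pair, let $v''$ be an independent standard Gaussian vector, and put
\[
U:=\tilde f(v)-\tilde f(v'),\qquad V:=\tilde f(v)-\tilde f(v''),\qquad W:=|V|+|V-U|.
\]
Then $\E|U|=\frac2\pi\Delta(\delta^{j+1})$ and $\E W=\frac4\pi\Delta(\delta^j)$. Consequently
\[
|U|\le W\le2^{N+2},\qquad N^{-3}\le\E W\le4\,\E|U|.
\]

For $\sigma>0$, define $\beta(\sigma):=\E\min(W^2/\sigma^2,1)$ and $\beta'(\sigma):=\sigma^{-2}\E[U^2;W\le\sigma]\le\beta(\sigma)$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
\int_0^\infty\beta=2\,\E W,\qquad\int_0^\infty\beta'=\E[U^2/W;\,W>0]\ge\E W/16.
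\]
So $\int(\beta'-\beta/64)\ge N^{-3}/32$. The set where $\beta<16^{-N}$ contributes at most
\[
\int_0^\infty\min(4^{N+2}/\sigma^2,16^{-N})\,d\sigma=2^{3-N}.
\]
We may therefore fix $\sigma$ such that $\beta'\ge\beta/64$ and $\beta\ge16^{-N}$.

Take $M:=\lceil1/(4\beta)\rceil\le16^N$ independent copies of the whole construction, on mutually orthogonal blocks of coordinates. Let $F$ be the sum of their scores. Its directions are still $(3,\kappa)$-diverse, and there are at most $32^N$ of them. Let $\bar U$ and $\bar V$ be the sums of the copies of $U$ and $V$. Let $\mathcal A$ be the event that all copies of $W$ are at most $\sigma$.

We have $1/4\le M\beta\le5/4$ and $\P[W\le\sigma]^{M-1}\ge1-(M-1)\beta\ge3/4$. Replacing $\alpha$ by $\alpha+\pi$ reverses $(U,V)$ and preserves $W$. Terms that are odd in one copy therefore have mean zero on $\mathcal A$, and
\[
\E[\bar U^2;\mathcal A]\ge\tfrac34M\beta'\sigma^2\ge c\sigma^2,\qquad\E[\bar U^4;\mathcal A]\le C\sigma^4,\qquad\E[\bar V^2;\mathcal A]\le C\sigma^2.
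\]
By the inequalities of Paley--Zygmund and Chebyshev, there is a constant $C_3$ such that, with probability at least $c$, both $|\bar U|\ge c\sigma$ and $|\bar V|\le C_3\sigma$.

Write again $v,v',v''$ for the concatenated inputs. Draw $t$ uniformly from $[-(C_3+1)\sigma,(C_3+1)\sigma]$, and consider the weighted vote
\[
\hat y(\cdot):=\sign\big(F(\cdot)-F(v'')-t\big).
\]
Its parameters are independent of $(v,v')$. Its values at $v$ and $v'$ differ whenever $t$ lies strictly between $\bar V$ and $\bar V-\bar U$, which has probability at least $c$. Some realisation of the parameters therefore has $\NS_\delta(\hat y)\ge c$.

Finally, given $K$, take $N=\lfloor\log_{32}K\rfloor$. Add learners of weight zero in new orthogonal directions until there are exactly $K$. Since $\delta\le K^{-c/\log\log K}$ and $\NS_\delta$ is monotone in $\delta$, Theorem~\ref{th:three} follows. \qed

\subsection{Toolbox}\label{app:tools}

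We list the standard results used in the paper.

\paragraph{Paley--Zygmund inequality ---} If $Y\ge0$ and $0<\E Y^2<\infty$, then $\P[Y\ge\E Y/2]\ge(\E Y)^2/(4\,\E Y^2)$.

\paragraph{Remez inequality \cite{BE} ---} If $\pi$ is a real polynomial of degree at most $r$, and $A$ is a subset of positive measure of an interval $I$, then $\sup_I|\pi|\le(4|I|/|A|)^r\sup_A|\pi|$.

\paragraph{Gilbert--Varshamov bound \cite{MS} ---} For every $\lambda>0$ there is $\kappa>0$ such that, for all large $N$, some binary linear code of length $N$ has codimension at most $\lambda N$ and minimum distance at least $\kappa N$.

\paragraph{$L^1$ polynomial regression \cite{KKMS} ---} Suppose that every classifier in a class is within $L^2$ distance $\varepsilon$ of a polynomial of degree $m$, under the law of $x\in\R^d$. Then, for any conditional law of the labels, $L^1$ polynomial regression uses $\mathrm{poly}(d^m/\varepsilon)$ samples and time. It returns a classifier whose expected error exceeds the infimum over the class by $O(\varepsilon)$.

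\end{document}
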